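\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Panel}{\textnormal{\textsc{Panel}}}
\newcommand{\Majority}{\textnormal{\textsc{Majority}}}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\newcommand{\Pick}{\textnormal{\textsc{Pick}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Bin}{Bin}

\title{Participatory Budgeting with Donations and Proportionality:\\
The Price of Protecting Donors When Something Must Be Funded}
\author{Claude}
\date{Autonomous unpublished manuscript}

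\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting (PB) with donations, voters may pledge private money
that lowers the price of a project. We determine how proportional a rule can be
if a pledge must never hurt the voter who makes it. We consider approval ballots
without diversity constraints, pledges to approved projects only, and randomized
rules that fund at least one project whenever one is affordable. Utilities and
entitlements are taken in expectation. With $m$ affordable projects, the best
approximation factor for proportional representation, and for the core, is
$m^{1/3}$ up to logarithmic factors. For a fixed minority share of the
electorate it is $\exp(\Theta(\sqrt{\log m}))$. One rule based on random panels
of voters attains both bounds, and the lower bounds hold even for rules that see
who donated. When only one project fits the budget, the best guarantee
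independent of $m$ for a group of share $\theta$ that agrees on a project is
exactly $\max\{0,2-1/\theta\}$, which is what funding the most popular project
provides. Finally, a rule that is allowed to fund nothing achieves a
polylogarithmic factor for every fixed share.
\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets the residents of a city vote on which projects
are paid for from a public budget. Chen, Lackner, and Maly~\cite{CLM} added
donations to this process: a voter may pledge money to a project, and the city
pays only the remainder if the project wins. They proposed four desiderata.
\begin{itemize}
\item[D1] \emph{Donation-no-harm.} Nobody prefers the outcome without donations.
\item[D2] \emph{Donation-project-monotonicity.} More money for a project does not
hurt that project.
\item[D3] \emph{Donation-welfare-monotonicity.} More money does not lower social
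welfare.
\item[D4] \emph{Donation-voter-monotonicity.} No donor would gain by withdrawing
her pledge to a project.
\end{itemize}
They gave rules that satisfy D1--D3. Using ballots with several rating levels,
they also showed that no deterministic, exhaustive, weakly continuous rule
satisfies D4. Yet D4 is the promise that a city makes when it asks for money, and
several ways around their theorem suggest themselves. The city could use approval
ballots, randomize, leave part of the budget unspent, or treat donors differently
from other voters.

In this paper we allow all of these and ask whether D4 can be combined with
proportionality, the main fairness goal in PB. Proportionality asks that a group
of voters who agree on some projects obtains as much as its share of the budget
would buy at the prices after donations. If the share covers only part of the
price, the group is owed the corresponding probability. We assume that voters
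donate only to projects they approve. In place of exhaustiveness we require only
that a rule be \emph{decisive}: it funds something whenever some project is
affordable. Throughout, $m$ is the number of affordable projects.

Our main result is that, for decisive rules satisfying D4, the best approximation
of proportionality is $m^{1/3}$ up to logarithmic factors, and likewise for the
core (Theorems~\ref{thm:upper} and~\ref{thm:cube}). The lower bound uses
\emph{single-seat} instances, in which only one project fits the budget. On these
instances our bounds for proportionality match up to a constant, whereas without
D4 the factor~$1$ is attainable.

The conflict is not limited to small groups. For groups of a fixed share
$\theta<1/2$, the best factor for decisive rules is $\exp(\Theta(\sqrt{\log m}))$
(Theorems~\ref{thm:upper} and~\ref{thm:minority}). Hence every decisive rule
satisfying D4 has an instance in which $49\%$ of the voters agree on an affordable
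project and receive almost nothing. More precisely, the best single-seat guarantee
that does not depend on $m$ is an average utility of $\max\{0,2-1/\theta\}$, for
every $\theta\in(0,1)$. Funding the most popular project already achieves this.

Both upper bounds are attained by one parameter-free rule, \Panel, which runs in
expected polynomial time and satisfies D2 and D4 for every outcome of its random
draws. The lower bounds assume no anonymity, neutrality, continuity, or efficiency.
They do use decisiveness: a rule that may fund nothing achieves a polylogarithmic
factor for every fixed share (Proposition~\ref{prop:cover}).
Table~\ref{tab:results} collects the bounds.

Our hard instances also contain many unaffordable projects. For a rule that
disregards such projects they can be deleted, and $m$ may be read as the total
number of projects. For arbitrary decisive rules satisfying D4, the loss is still
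polynomial in the total number, though we prove this only with a much smaller
exponent (Theorem~\ref{thm:total}).

\begin{table}[t]
\centering
\caption{Approximation factors for randomized rules satisfying D4 on approval
ballots with $m$ affordable projects. The share $\theta<1/2$ is fixed.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Rules & Requirement & Lower bound & Upper bound\\
\midrule
decisive & proportionality, single seat & $\Omega(m^{1/3})$ & $O(m^{1/3})$\\
decisive & proportionality & $\Omega(m^{1/3})$ & $O(m^{1/3}\log^2 m)$\\
decisive & core & $\Omega(m^{1/3})$ & $O(m^{1/3}\log^3 m)$\\
decisive & proportionality for shares $\ge\theta$
 & $e^{\Omega(\sqrt{\log m})}$ & $e^{O(\sqrt{\log m})}$\\
all & proportionality for shares $\ge\theta$ & -- & $O(\log^{2+4/\theta}m)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Wang et al.~\cite{WWWJ} examine donation axioms for specific approval-based rules.
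Brandl et al.~\cite{BBGPSS} obtain incentives to contribute in a divisible model
without a public budget. Axiom D2 corresponds to discount monotonicity~\cite{TF},
which Equal Shares and sequential Phragm\'en satisfy when run without
completion~\cite{FMNS}. That axiom protects a project, while D4 protects a voter
who also cares about other projects. Without D4, strong forms of proportionality
are available: extended justified representation (EJR)~\cite{PPS}, the core in
approval-based committee elections~\cite{BGP}, and the core up to one project in
PB~\cite{Sko}. Our measure combines the proportionality degree~\cite{FGK} with the
average fair share of Aziz, Bogomolnaia, and Moulin~\cite{ABM}.

The closest work concerns changing sets of candidates. Oh and Peters~\cite{OP}
require that the other winners stay elected when a committee member resigns. They
show that this conflicts with justified representation for deterministic rules,
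while fractional rules can combine it with a form of proportional justified
representation. Our lower bounds cover lotteries and approximate guarantees on the
voters' own utilities; see Corollary~\ref{cor:committee} for committees. Dong and
Peters~\cite{DP} maintain proportional committees with algorithms that may depend
on the history of changes, which a PB rule cannot do.

Several of our tools have earlier sources. Regularity of lotteries is a classical
axiom~\cite{BM,PP}. \Panel{} is related to random priority~\cite{BMS}, it groups
prices by powers of two as in work on distortion in PB~\cite{BNPS}, and its
analysis resembles dependent random choice~\cite{FS}. Bounding a monotone scheme
through random symmetric subinstances follows Immorlica, Mahdian, and
Mirrokni~\cite{IMM}. That a mechanism cannot react strongly to each of many agents
is familiar from Mailath and Postlewaite~\cite{MP}.

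\section{Preliminaries}

We write $[z]=\{1,\dots,z\}$. An \emph{instance} $I$ has a finite set $C$ of
projects with positive integer costs $c_j$, a positive integer budget $B$, and
voters $V=[n]$. Voter $i$ has an approval set $A_i\subseteq C$ and pledges an
integer $b_i[j]\ge0$ to each project $j$, with $b_i[j]=0$ for $j\notin A_i$. The
latter is the first of the two satisfaction consistency conditions of~\cite{CLM}.
There are no diversity constraints. We write $N_j$ for the set of voters who
approve $j$, its \emph{supporters}.

The \emph{price} of $j$ is $p_j=\max\{0,c_j-\sum_i b_i[j]\}$, and
$p(W)=\sum_{j\in W}p_j$. A bundle $W\subseteq C$ is \emph{feasible} if
$p(W)\le B$. Project $j$ is \emph{affordable} if $p_j\le B$, and $m$ is the number
of affordable projects. An instance is \emph{single-seat} if every affordable
project has price exactly~$B$.

A \emph{rule} maps each instance to a lottery over feasible bundles. It may use
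all the data of the instance, including who pledged what. Let $x_j(I)$ be the
probability that $j$ is funded, and let $u_i(I)=\sum_{j\in A_i}x_j(I)$ be the
expected additive utility of voter $i$. We omit $I$ when it is clear. A rule is
\emph{decisive} if it never returns the empty bundle when $m\ge1$.

A \emph{group} is a nonempty set $G\subseteq V$. Its \emph{share} is $|G|/n$, and
its average utility is $\bar u_G=\frac1{|G|}\sum_{i\in G}u_i$. It is
\emph{cohesive} if its members approve a common affordable project.

\begin{definition}[proportionality]
Let $G$ have share $\theta$, and let $T$ be a nonempty set of affordable projects
approved by all of $G$. The \emph{entitlement} of $G$ from $T$ is
\[
 e(G,T)=|T|\cdot\min\{1,\ \theta B/p(T)\},
\]
where the minimum is $1$ if $p(T)=0$. A lottery is \emph{$\alpha$-proportional for
$G$} if $\bar u_G\ge e(G,T)/\alpha$ for all such $T$. It is
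\emph{$\alpha$-proportional} if this holds for every group.
\end{definition}

If $G$ can pay for $T$ with its share of the budget, then $e(G,T)=|T|$, as in EJR.
In a single-seat instance, the entitlement of a cohesive group equals its share.

\begin{definition}[core]
A lottery is in the \emph{$\alpha$-core} if there are no group $G$ and no vector
$y\in[0,1]^C$, supported on affordable projects, such that
$\sum_j p_jy_j\le B|G|/n$ and $\sum_{j\in A_i}y_j>\alpha u_i$ for all $i\in G$.
\end{definition}

On single-seat instances, the lottery that maximizes the Nash product (over the
voters who approve an affordable project) is $1$-proportional and lies in the
$1$-core~\cite{ABM}. We use this fact only for comparison.

\section{Aggregation Methods}

We use three rules. The first, \Majority, funds only the affordable project with
the most supporters, with ties broken in a fixed order. On single-seat instances
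it is the utilitarian rule $R^+_\Sigma$ of~\cite{CLM}.

The other two begin by drawing a \emph{level} $t\in\{0,\dots,\bar t\,\}$, where
$\bar t=\lceil\log_2|C|\rceil$. Each level $t<\bar t$ has probability
$\frac1{(t+1)(t+2)}$, and $\bar t$ has the remaining probability
$\frac1{\bar t+1}$. A project is \emph{eligible} at level $t$ if its price is at
most $B/2^t$, so any $2^t$ eligible projects form a feasible bundle. For $m\ge1$
put
\[
 t^*=\lceil\log_2m\rceil\qquad\text{and}\qquad\Lambda=(t^*+1)(t^*+2).
\]
Every level $t\le t^*$ has probability at least $1/\Lambda$.

\paragraph{The rule \Panel.}
\begin{enumerate}
\item Draw a level $t$ and open $2^t$ seats.
\item Independently for each seat, draw $r\ge0$ with probability $2^{-r-1}$, and
draw a panel of $r$ voters uniformly with replacement. Rank all projects by their
number of approvals in the panel, breaking ties by a uniformly random order.
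\item Fill the seats one after another. Each seat takes its highest-ranked
eligible project that has not been taken, if there is one.
\item If no project is eligible, fund the affordable project of lowest price, if
there is one, with ties broken in a fixed order.
\end{enumerate}
The rule is decisive. It opens at most $2|C|$ seats, so it runs in expected
polynomial time.

\paragraph{The rule $\Cover_\theta$.}
This rule has a parameter $\theta\in(0,1]$ and is not decisive. For $s\ge1$ let
$H_s=\sum_{r=1}^s1/r$ and
\[
 \psi_s=\frac1{8H_s^2},\qquad \varphi_s=1-\frac1{8H_s}-\psi_s\ \ge\ \frac34 .
\]
For $Y\subseteq V$ and $E\subseteq C$, define $\Pick(Y,E)$ as follows. Let $F$
consist of the projects in $E$ with at least $\theta n/2$ supporters outside $Y$,
and let $s=|F|$. If $s=0$, return nothing. Otherwise draw $k\in F$ uniformly.
Return $k$ with probability $\varphi_s$, return $\Pick(Y\cup N_k,E)$ with
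probability $\psi_s$, and return nothing otherwise.

$\Cover_\theta$ draws a level $t$ and places each project, independently and
uniformly, in one of $2^t$ boxes. For each box it funds $\Pick(\emptyset,E)$, where
$E$ is the set of eligible projects in that box.

\begin{example}\label{ex}
Let $B=2$, and let projects $1,2,3$ cost $1,1,3$. Voter~$1$ approves all three, and
the other voters approve only project~$3$. Suppose voter~$1$ pledges one unit to
project~$3$. That project then becomes eligible at level~$0$, where it competes
for the single seat of \Panel. At level~$1$, projects $1$ and~$2$ are funded with
or without the pledge, and at level~$2$ one of them is. So voter~$1$ loses nothing,
and the other voters gain.
\end{example}

\section{Axioms Regarding Donations}

We state the desiderata of~\cite{CLM} in expectation.

\begin{definition}
Let $I'$ arise from $I$ by increasing $b_i[j]$ for one voter $i$ and one project
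$j\in A_i$, and let $I^0$ be $I$ without pledges. A rule satisfies the following
axioms if the stated inequality always holds.
\begin{itemize}
\item[D1] $u_v(I)\ge u_v(I^0)$ for every voter $v$.
\item[D2] $x_j(I')\ge x_j(I)$.
\item[D3] $\sum_v u_v(I')\ge\sum_v u_v(I)$.
\item[D4] $u_i(I')\ge u_i(I)$, provided that $b_i[j]=0$ in $I$.
\end{itemize}
A rule that satisfies D4 is called \emph{donor-protecting}.
\end{definition}

Two small instances explain why we study decisive rules with D2 and D4. Recall
that a rule is \emph{exhaustive} if it only returns inclusion-maximal feasible
bundles.

\begin{proposition}
Suppose a rule is exhaustive and satisfies D4, or is decisive and satisfies D1
or~D3. Then on some instance a cohesive group has average utility~$0$.
\end{proposition}

\begin{proof}
In Example~\ref{ex} without the pledge, an exhaustive rule funds $\{1,2\}$. With the
pledge, this is still the only feasible bundle that gives voter~$1$ utility~$2$,
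and none gives more. So D4 forces it, and the other voters get nothing.

For the second claim let $B=1$. Two voters approve only a project of cost~$1$, and
a third approves only a project of cost~$2$. Without pledges, a decisive rule
funds the first project. If the third voter pledges one unit, her project becomes
affordable, but each of D1 and D3 forces the first project with probability~$1$.
\end{proof}

Next we show that our rules protect donors. In fact, under each of them, any
increase of a pledge to $j$ weakly benefits all supporters of $j$.

\begin{theorem}\label{thm:axioms}
\Majority, \Panel, and $\Cover_\theta$ satisfy D2 and D4. For \Panel{} this holds for
every outcome of the random draws.
\end{theorem}

\begin{proof}
Raise a pledge to $j$. The winner of \Majority{} stays the same or becomes $j$,
which settles this rule.

\smallskip\noindent\emph{The rule \Panel.}
The level and the rankings do not depend on the pledges, so fix them. Let $E,E'$ be
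the eligible sets and $W,W'$ the outcomes before and after the change. It suffices
to show that
\begin{equation}\label{eq:swap}
 W'=W,\qquad\text{or}\qquad j\in W'\setminus W\ \text{ and }\ |W\setminus W'|\le1.
\end{equation}
If $E=\emptyset$, then $|W|\le1$ and $W'$ is $W$ or $\{j\}$. If
$E'=E\ne\emptyset$, then $W'=W$. In the remaining case, $E\neq\emptyset$ and
$E'=E\cup\{j\}$ with $j\notin E$.

Compare the two runs seat by seat. We claim that either both have no eligible
project left, or the second has the same ones left as the first plus one extra
project. This holds initially. If the second run takes a project other than the
extra one, the first run takes the same project. If the second run takes the extra
project, then the first run either has nothing left or takes a project that becomes
the new extra one. This proves the claim. Hence $W'\subseteq W\cup\{j\}$. Since
$|W'|=\min\{2^t,|E|+1\}\ge|W|$, we obtain~\eqref{eq:swap}.

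\smallskip\noindent\emph{The rule $\Cover_\theta$.}
Fix the level and the boxes. The only possible change is that $j$ joins the eligible
set $E$ of its box. This gives D2. Fix a supporter of $j$, and let $v(Y,E)$ be the
probability that $\Pick(Y,E)$ returns a project she approves. We show
$v(Y,E\cup\{j\})\ge v(Y,E)$ by downward induction on $|Y|$.

If $s=0$, then $v(Y,E)=0$. If $j$ does not join $F$, only the recursive calls change,
and induction applies. So let $s\ge1$ grow to $s+1$. We have
\begin{equation}\label{eq:phi}
 \varphi_{s+1}-\varphi_s=\frac1{8(s+1)H_sH_{s+1}}+\psi_s-\psi_{s+1}
 \le\frac3{8(s+1)}\le\frac{\varphi_s}s,
\end{equation}
so $\varphi_{s+1}/(s+1)\le\varphi_s/s$. If the voter approves $a\le s$ projects of
$F$, the contribution of the nonrecursive branch therefore rises by
\[
 \frac{(a+1)\varphi_{s+1}}{s+1}-\frac{a\varphi_s}{s}\ \ge\ \varphi_{s+1}-\varphi_s .
\]
The $s$ old recursive calls have values in $[0,1]$, and by induction these do not
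decrease. Their contribution falls by at most
\[
 s\Bigl(\frac{\psi_s}s-\frac{\psi_{s+1}}{s+1}\Bigr)
 =\psi_s-\psi_{s+1}+\frac1{8(s+1)H_{s+1}^2}\ \le\ \varphi_{s+1}-\varphi_s,
\]
where we used the equality in~\eqref{eq:phi}.
\end{proof}

A general rule has an option that these three do not use: it can reward the voter
who made a pledge, or punish the one who withdrew it. We now show that, on average
over suitable instances, this option has almost no effect.

\begin{definition}[regular scheme]
A \emph{scheme} on a finite set $U$ assigns to every nonempty $S\subseteq U$ a
nonnegative measure $\mu_S$ on $S$ of total mass at most~$1$. It is
\emph{$\eps$-regular} if $\mu_{S'}(O)\le\mu_S(O)+\eps$ whenever
$O\subseteq S\subseteq S'$.
\end{definition}

\begin{lemma}\label{lem:regular}
Fix a decisive donor-protecting rule, an approval profile with voter set $\Omega$
and project set $U$, and $\eps>0$. There is an $\eps$-regular scheme $\mu$ on $U$ such
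that each $\mu_S$ is an average of vectors $x(I)$ over instances $I$ of the following
kind. The instance is single-seat, its project set is $U$, and its affordable
projects are those in $S$. Its electorate contains equally many copies of each voter
of $\Omega$, and these copies have total share at least $1-\eps$.
\end{lemma}

\begin{proof}
Choose an integer $D\ge|U|^2/\eps$. Let $B=1$, and let every project cost $|U|D+1$. For
each ordered pair $(j,k)$ of distinct projects, add $D$ numbered voters of
\emph{type} $(j,k)$, who approve $U\setminus\{k\}$. Add one \emph{filler} who approves
$U$. Finally, add enough copies of $\Omega$ to reach share $1-\eps$. The copies pledge
nothing.

For nonempty $S\subseteq U$ and a vector $r=(r_{jk})$ with entries in $\{0,\dots,D\}$,
define $I(S,r)$ as follows. The first $r_{jk}$ voters of type $(j,k)$ each pledge one
unit to $j$. The filler pledges
\[
 |U|D-\sum_{k\ne j}r_{jk}-\mathbf 1[j\notin S]\ \ge\ 0
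\]
to each project $j$. There are no other pledges. Projects in $S$ have price~$1$, and
all others have price~$2$. By decisiveness, exactly one project is funded. Define
$\mu_S(k)=\E\,x_k(I(S,r))$, where the $r_{jk}$ are independent and uniform on $[D]$.

Let $k\in S$ and $j\notin S$. In $I(S\cup\{j\},r)$, let voter number $r_{jk}$ of type
$(j,k)$ withdraw her pledge. The result is exactly $I(S,r')$, where $r'$ is $r$ with
$r_{jk}$ lowered by one, because the filler's pledges are the same in both. In both
instances this voter has utility $1-x_k$. So D4 gives
\[
 x_k\bigl(I(S\cup\{j\},r)\bigr)\le x_k\bigl(I(S,r')\bigr).
\]
The distributions of $r$ and $r'$ have total variation distance $1/D$. Hence
$\mu_{S\cup\{j\}}(k)\le\mu_S(k)+1/D$. Adding the projects of $S'\setminus S$ one at a
time and summing over $k\in O$ gives a total error of at most $|U|^2/D\le\eps$.
\end{proof}

\section{The Price of Protecting Donors}

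\subsection{Upper bounds}

We start with one seat of \Panel. Define
\[
 \gamma(\theta,m)=\max_{R\in\{0,1,2,\dots\}}\ \frac{R+1}2\,
 \Bigl(\frac\theta2\Bigr)^{R/2}m^{-1/(R+1)} .
\]
The choices $R=0$, $R=2$, and
$R+1=\max\{1,\lceil\sqrt{2\ln m/\ln(2/\theta)}\,\rceil\}$ give, respectively,
\begin{equation}\label{eq:gamma}
 \gamma\ge\frac1{2m},\qquad \gamma\ge\frac{3\theta}{4m^{1/3}},\qquad
 \gamma\ge\frac12\exp\Bigl(-\sqrt{2\ln m\,\ln(2/\theta)}\Bigr).
\end{equation}

\begin{lemma}\label{lem:seat}
Let $G$ have share $\theta$. Suppose a seat chooses from a fixed set $P$ of at most
$m$ projects, one of which is approved by all of $G$. Then the expected fraction of
$G$ that approves its choice is at least $\gamma(\theta,m)$.
\end{lemma}

\begin{proof}
Draw $i_1,i_2,\dots$ independently and uniformly from $G$. Let $Z_r$ be the number of
projects in $P$ approved by all of $i_1,\dots,i_r$, so that $1\le Z_r\le m$. With
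probability $2^{-r-1}\theta^r$, the panel has size $r$ and lies in $G$. Given this
event, it is distributed as $(i_1,\dots,i_r)$, and the choice is uniform among the
$Z_r$ unanimously approved projects. A further random member of $G$ then approves the
choice with probability $\E[Z_{r+1}/Z_r]$. By the AM--GM inequality, the expected
fraction is at least
\[
 \frac12\,\E\sum_{r=0}^R\Bigl(\frac\theta2\Bigr)^r\frac{Z_{r+1}}{Z_r}
 \ \ge\ \frac{R+1}2\Bigl(\frac\theta2\Bigr)^{R/2}
 \E\Bigl[\Bigl(\frac{Z_{R+1}}{Z_0}\Bigr)^{1/(R+1)}\Bigr]
\]
for every $R$, and $Z_{R+1}/Z_0\ge1/m$.
\end{proof}

Call an affordable project $k$ \emph{likely} if \Panel{} funds it with probability at
least $1/(2\Lambda)$.

\begin{lemma}\label{lem:unlikely}
Let $k$ be affordable and not likely. Then $p_k>0$, and under \Panel{} every group
$G\subseteq N_k$ of share $\theta$ satisfies
$\bar u_G\ge\gamma(\theta,m)B/(4\Lambda p_k)$.
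\end{lemma}

\begin{proof}
Let $t\le t^*$ be the largest level at which $k$ is eligible, and condition on this
level. It has probability at least $1/\Lambda$, so $k$ is now funded with probability
less than $1/2$. Level $t^*$ has at least $m$ seats and funds all eligible projects.
Hence $t<t^*$, and $p_k>B/2^{t+1}$. Each seat finds $k$ still available with
probability more than $1/2$, and its ranking is independent of the earlier seats. By
Lemma~\ref{lem:seat},
\[
 \bar u_G\ \ge\ \frac1\Lambda\cdot2^t\cdot\frac{\gamma(\theta,m)}2
 \ \ge\ \frac{\gamma(\theta,m)B}{4\Lambda p_k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
On every instance with $m\ge1$ affordable projects, the lottery of \Panel{} is
\begin{enumerate}
\item[(a)] $11\Lambda m^{1/3}$-proportional, and $\frac83m^{1/3}$-proportional if the
instance is single-seat;
\item[(b)] $16\Lambda\exp\bigl(\sqrt{2\ln m\,\ln(2/\theta)}\bigr)$-proportional for
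every group of share at least $\theta$;
\item[(c)] in the $10\Lambda m^{1/3}(1+\ln m)$-core.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ have share $\theta$, let all its members approve the nonempty set $T$ of
affordable projects, and write $\gamma=\gamma(\theta,m)$. If at least half of $T$ is
likely, then $\bar u_G\ge|T|/(4\Lambda)\ge e(G,T)/(4\Lambda)$. Otherwise, the cheapest
$k\in T$ that is not likely has $p_k\le2p(T)/|T|$, and Lemma~\ref{lem:unlikely} gives
\[
 \bar u_G\ge\frac{\gamma B|T|}{8\Lambda\,p(T)}\ge\frac{\gamma}{8\Lambda\theta}\,e(G,T).
\]
So the factor for $G$ is at most $\max\{4\Lambda,8\Lambda\theta/\gamma\}$.
With~\eqref{eq:gamma}, this proves the first part of~(a). It also proves~(b), whose
bound is nonincreasing in $\theta$. In a single-seat instance the entitlement is
$\theta$. Level~$0$ has probability at least $1/2$, so Lemma~\ref{lem:seat} gives
$\bar u_G\ge\gamma/2\ge3\theta/(8m^{1/3})$.

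For~(c), let $k$ be affordable and not likely. Apply Lemma~\ref{lem:unlikely} to the
$s$ supporters of $k$ with the lowest utilities. By~\eqref{eq:gamma}, the $s$-th lowest
utility is at least $\frac{B}{8\Lambda p_k}\max\{\frac{s}{nm^{1/3}},\frac1m\}$.
Therefore
\begin{equation}\label{eq:inverse}
 \sum_{i\in N_k}\frac1{u_i}
 \le\frac{8\Lambda p_kn}{B}\int_0^1\min\Bigl\{\frac{m^{1/3}}{z},m\Bigr\}\,dz
 \le\frac{8\Lambda p_kn}{B}\,m^{1/3}(1+\ln m).
\end{equation}
Suppose $G$ and $y$ witness a violation of the $\alpha$-core. Each $i\in G$ approves an
affordable project, so $u_i>0$. For likely $k$ we have $y_k\le2\Lambda x_k$, and for the
other affordable projects we use~\eqref{eq:inverse} and $\sum_kp_ky_k\le B|G|/n$. This
gives
\[
 \alpha|G|<\sum_{i\in G}\sum_{k\in A_i}\frac{y_k}{u_i}
 \le2\Lambda|G|+8\Lambda m^{1/3}(1+\ln m)|G|.\qedhere
\]
\end{proof}

For a fixed share, a rule that is not decisive can do asymptotically better.

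\begin{proposition}\label{prop:cover}
$\Cover_\theta$ is $22\Lambda(8H_m^2)^{2/\theta}$-proportional for every group of share
at least $\theta$.
\end{proposition}

\begin{proof}
Let $G$ be such a group, and suppose an eligible project approved by all of $G$ lies in
some box. Generate the sequence of projects that \Pick{} would draw in this box if it
always recursed. Each draw adds at least $\theta n/2$ voters to $Y$, so there are at
most $2/\theta$ draws. At the end, fewer than $\theta n/2$ members of $G$ lie outside
$Y$. Thus at least half of $G$ approves some project of the sequence. Given the
sequence, each of its projects is returned with probability at least
$\frac34\psi_m^{2/\theta}$. So the box gives $G$ average utility at least
$\eta=\frac38\psi_m^{2/\theta}$.

Now let all of $G$ approve the nonempty set $T$ of affordable projects, and put
$e=e(G,T)$. Let $t\le t^*$ be the largest level at which at least half of $T$ is
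eligible. If $t=t^*$, then $2^t\ge m\ge e$. Otherwise $p(T)>|T|B/2^{t+2}$, so $2^t>e/4$.
Placing $a$ projects in $K$ boxes occupies at least $\min\{a,K\}/2$ boxes in
expectation. Hence the eligible projects of $T$ occupy at least $e/8$ boxes in
expectation, and $\bar u_G\ge\eta e/(8\Lambda)$.
\end{proof}

\subsection{Lower bounds}

By Lemma~\ref{lem:regular}, it suffices to construct profiles on which every nearly
regular scheme fails. The idea is as follows. We hide the project of a group among
many others that look the same, so that it receives little probability. The group is
still served by those of the new projects that its members approve. We therefore hide
all of these among further projects, which overlap less with the group, and repeat. In
the end the group is easy to recognize. By regularity, however, the scheme cannot give
probability back to the projects that serve it.

\begin{definition}[exchange system]
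An \emph{exchange system} consists of a finite set $\Pi$ of positions, a nonempty subset
$\Pi_0$, integers $q,\ell_1,\dots,\ell_L\ge2$, and permutations $\tau_1,\dots,\tau_L$ of
$\Pi$ with $\tau_t^q=\mathrm{id}$. Place a token uniformly in $\Pi_0$. At each step
$t\in[L]$ move it by $\tau_t^{\xi_t}$, where the $\xi_t$ are independent and uniform in
$\mathbb Z_q$. Let $\rho_t$ be the probability that the token is in $\Pi_0$ after $t$
steps. With $\ell_{L+1}=1$, the \emph{share} and the \emph{value} of the system are
\[
 \sigma=\frac{|\Pi_0|}{|\Pi|}\qquad\text{and}\qquad
 \beta=\sum_{t=0}^L\frac{\rho_t}{\ell_{t+1}}.
\]
\end{definition}

The next lemma is used with $d=1$, except in Theorem~\ref{thm:total}.

\begin{lemma}\label{lem:hide}
For every exchange system there is an integer $M$ such that, for each $d\ge1$, some
approval profile with $M^d$ projects has the following property. For every
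$\eps\ge0$ and every $\eps$-regular scheme $\mu$, there are a set $S$ of at most
$(\ell_1\cdots\ell_L)^d$ projects and a project $k\in S$ whose supporters have share
$\sigma^d$ and have average utility at most $\beta^d+(L+1)^d\eps$ under~$\mu_S$.
\end{lemma}

\begin{proof}
\emph{The voters and the layers.}
Let $Z$ be the set of arrays $z=(z_{t,h})$ with entries in $\mathbb Z_q$, indexed by
$t\in[L]$ and $0\le h<\ell_t$. The voter set is $\Omega=\Pi\times Z$. Let
$\mathcal A=\prod_{t=1}^L\{0,\dots,\ell_t-1\}$ be a set of \emph{labels}. For
$a\in\mathcal A$ define
\[
 \tau_{a,z}=\tau_L^{\,z_{L,a_L}-z_{L,0}}\circ\dots\circ\tau_1^{\,z_{1,a_1}-z_{1,0}},
 \qquad
 N_a=\{(\pi,z):\pi\in\tau_{a,z}(\Pi_0)\}.
\]
The zero label has $N_{\mathbf 0}=\Pi_0\times Z$, which has share $\sigma$. For
$0\le t\le L$, let the \emph{layer} $O_t$ consist of the labels whose first $t$ entries
are nonzero and whose other entries are zero. If $a\in O_t$ and $z$ is uniform, then the
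exponents of $\tau_1,\dots,\tau_t$ in $\tau_{a,z}$ are independent and uniform, and the
others vanish. Hence
\begin{equation}\label{eq:overlap}
 |N_a\cap N_{\mathbf 0}|=\rho_t\,|N_{\mathbf 0}|\qquad\text{for all }a\in O_t.
\end{equation}

\smallskip\noindent\emph{Two consecutive layers are symmetric.}
Put $P_t=O_t\cup O_{t+1}$ for $t<L$, and $P_L=O_L$. Fix $s\in[L]$. The value of $a_s$
splits $P_{s-1}$ into $\ell_s$ \emph{slices}, and slice $0$ is $O_{s-1}$. Fix
$1\le h<\ell_s$. Let $a\mapsto\hat a$ exchange the values $0$ and $h$ in coordinate $s$.
Let $z\mapsto\hat z$ exchange the entries $z_{s,0}$ and $z_{s,h}$. The map
\[
 \kappa(\pi,z)=\bigl(\tau_s^{\,z_{s,0}-z_{s,h}}(\pi),\ \hat z\bigr)
\]
is an involution of $\Omega$. For $a\in P_{s-1}$, the factors of $\tau_{a,z}$ with index
above $s$ are the identity, and $\hat z_{s,\hat a_s}-\hat z_{s,0}=z_{s,a_s}-z_{s,h}$.
Therefore $\tau_{\hat a,\hat z}=\tau_s^{\,z_{s,0}-z_{s,h}}\circ\tau_{a,z}$, which gives
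\begin{equation}\label{eq:symmetry}
 \kappa(N_a)=N_{\hat a}\qquad\text{for all }a\in P_{s-1}.
\end{equation}

\smallskip\noindent\emph{The projects.}
Let $U=\mathcal A\times2^\Omega$, where project $(a,N)$ has supporter set $N$, and let
$M=|U|$. Identify each label $a$ with the project $(a,N_a)$. The permutation group
$\Gamma=\Sym(\mathcal A)\times\Sym(\Omega)$ acts on $U$ and preserves the sizes of
supporter sets and of their intersections. For uniform $g\in\Gamma$, every $j\in U$, and
$0\le t\le L$, we claim that
\begin{equation}\label{eq:hidden}
 \Pr\bigl[\,j\in g(O_t)\ \big|\ g(P_t)\,\bigr]\le1/\ell_{t+1}.
\end{equation}
This is trivial for $t=L$. For $t<L$, equation~\eqref{eq:symmetry} provides, for each
slice $Q$ of $P_t$, some $g_Q\in\Gamma$ with $g_Q(P_t)=P_t$ and $g_Q(O_t)=Q$. Since
$g\circ g_Q$ is uniform, the pairs $(g(P_t),g(Q))$ and $(g(P_t),g(O_t))$ have the same
distribution. So the $\ell_{t+1}$ disjoint events $j\in g(Q)$ have equal conditional
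probabilities, which proves~\eqref{eq:hidden}.

\smallskip\noindent\emph{The bound.}
The profile has voters $\Omega^d$ and projects $U^d$. The supporter set of a tuple is the
product of the supporter sets of its entries. Draw $g_1,\dots,g_d\in\Gamma$ independently
and uniformly, and put
\[
 S=\prod_{r=1}^dg_r(O_0\cup\dots\cup O_L),\qquad
 k=\bigl(g_1(\mathbf 0),\dots,g_d(\mathbf 0)\bigr).
\]
Then $|S|\le|\mathcal A|^d$, and the supporters of $k$ have share $\sigma^d$. For
$\mathbf t\in\{0,\dots,L\}^d$, let $O_{\mathbf t}=\prod_rg_r(O_{t_r})$ and
$P_{\mathbf t}=\prod_rg_r(P_{t_r})$. The sets $O_{\mathbf t}$ partition $S$, and
$O_{\mathbf t}\subseteq P_{\mathbf t}\subseteq S$. By~\eqref{eq:overlap} and regularity,
the supporters of $k$ have average utility
\[
 \sum_{\mathbf t}\mu_S(O_{\mathbf t})\prod_r\rho_{t_r}
 \ \le\ (L+1)^d\eps+\sum_{\mathbf t}\mu_{P_{\mathbf t}}(O_{\mathbf t})\prod_r\rho_{t_r}.
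\]
Fix $\mathbf t$ and condition on the $d$ sets $g_r(P_{t_r})$. This fixes the measure
$\mu_{P_{\mathbf t}}$, which has mass at most~$1$. By~\eqref{eq:hidden} and independence,
each project lies in $O_{\mathbf t}$ with conditional probability at most
$\prod_r1/\ell_{t_r+1}$. So the last sum has expectation at most
$\sum_{\mathbf t}\prod_r(\rho_{t_r}/\ell_{t_r+1})=\beta^d$. Some choice of
$g_1,\dots,g_d$ therefore gives the claim.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix an exchange system, a decisive donor-protecting rule, $d\ge1$, and $\eps>0$. There is
a single-seat instance with $M^d$ projects, at most $(\ell_1\cdots\ell_L)^d$ of them
affordable, in which a cohesive group of share at least $(1-\eps)\sigma^d$ has average
utility at most $\beta^d+\eps$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:regular}, with error $\eps/(L+1)^d$, to the profile of
Lemma~\ref{lem:hide}, and take $S$ and $k$ from the latter. Let the group consist of all
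copies of the supporters of $k$. Its average utility is linear in the funding
probabilities. So the bound for $\mu_S$ holds in one of the instances over which $\mu_S$
is an average.
\end{proof}

It remains to choose exchange systems. Two steps suffice to match parts (a) and~(c) of
Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:cube}
For every decisive donor-protecting rule and every integer $q\ge2$, there is a single-seat
instance with at most $q^3$ affordable projects on which the rule is neither
$(q/6)$-proportional nor in the $(q/24)$-core.
\end{theorem}

\begin{proof}
Let $|\Pi|=2q-1$ and $\Pi_0=\{\pi_0\}$. Let $\tau_1$ and $\tau_2$ be $q$-cycles that have
only $\pi_0$ in common, and let $\ell_1=q^2$ and $\ell_2=q$. A token that leaves $\pi_0$
does not return, so $\rho_t=q^{-t}$. Thus
\[
 \sigma=\frac1{2q-1},\qquad
 \beta=\frac1{q^2}+\frac1q\cdot\frac1q+\frac1{q^2}=\frac3{q^2},\qquad
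 \frac\sigma\beta>\frac q6 .
\]
For small $\eps$, Corollary~\ref{cor:hard} gives a cohesive group $G$ whose share $\theta$,
which is also its entitlement, exceeds $(q/6)\bar u_G$.

At least half of the members of $G$ have $u_i\le2\bar u_G$. With their share of the
budget they can set $y_k=\theta/2$ for the common project $k$. This violates the
$(q/24)$-core, since $\theta/2>(q/12)\bar u_G\ge(q/24)u_i$.
\end{proof}

The loss stays polynomial if unaffordable projects are counted as well.

\begin{theorem}\label{thm:total}
There is an absolute constant $\delta>0$ such that every decisive donor-protecting rule
fails to be $|C|^\delta$-proportional on some single-seat instances with arbitrarily large
project sets $C$.
\end{theorem}

\begin{proof}
Use the preceding system with $q=6$, so that $\sigma=1/11$ and $\beta=1/12$. For each $d$
and small enough $\eps$, Corollary~\ref{cor:hard} gives an instance with $|C|=M^d$ on which
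the rule is not $1.09^d$-proportional. Take $\delta=\ln1.09/\ln M$.
\end{proof}

Adding further cycles on fresh positions would drive the share to zero. For a fixed share
we must reuse positions. We do so in the pattern of a counterflow heat exchanger, in which
two streams pass each other in opposite directions.

\begin{theorem}\label{thm:minority}
Let $\theta\in(0,1)$.
\begin{enumerate}
\item[(a)] \Majority{} gives every cohesive group of share at least $\theta$ an average
utility of at least $\max\{0,2-1/\theta\}$.
\item[(b)] For every decisive donor-protecting rule and every $\eta>0$, some single-seat
instance has a cohesive group of share at least $\theta$ with average utility at most
$\max\{0,2-1/\theta\}+\eta$.
\item[(c)] If $\theta<1/2$, there is $\lambda>0$, depending only on $\theta$, such that the
following holds for all large $m$. Every decisive donor-protecting rule has a single-seat
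instance with at most $m$ affordable projects in which a cohesive group of share at least
$\theta$ has average utility at most $\exp(-\lambda\sqrt{\ln m})$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G$ is cohesive, the winner of \Majority{} has at least $|G|$ supporters. At least
$2|G|-n$ of them belong to $G$. This proves~(a).

\smallskip\noindent\emph{The system.}
Choose a rational $\sigma\in(\theta,1)$ and a positive integer $\nu$ for which
$h=\sigma\nu$ is an integer. Let $\Pi_0=\{v_1,\dots,v_h\}$ and
$\Pi\setminus\Pi_0=\{w_1,\dots,w_{\nu-h}\}$. Put $q=2$ and $L=\nu-1$, and let
$\ell_t=2^\nu$ for all $t\in[L]$. The involution $\tau_t$ exchanges $v_i$ and $w_j$ for all
pairs with $i+j=t+1$, and fixes the other positions.

A token that starts at $v_i$ is first affected at step $i$, by the pair $(v_i,w_1)$. After a
step in which it is affected by $(v_{i'},w_j)$, it is at each of these two positions with
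probability $1/2$, independently of the past. Call the outcome $v_{i'}$ heads and the outcome
$w_j$ tails. After heads, the pair of the next step is $(v_{i'},w_{j+1})$. After tails, it is
$(v_{i'+1},w_j)$. If that pair does not exist, the token never moves again. So the token ends
in $\Pi_0$ exactly if $\nu-h$ heads occur before $h-i+1$ tails. Hence
\begin{equation}\label{eq:binomial}
 \rho_L=\frac1h\sum_{i=1}^h\Pr\bigl[\Bin(\nu-i,\tfrac12)\ge\nu-h\bigr],
 \qquad \beta\le\rho_L+\nu2^{-\nu}.
\end{equation}
Apply Corollary~\ref{cor:hard} with $d=1$ and $\eps=2^{-\nu}$. For large $\nu$ we obtain an
instance with at most $2^{\nu^2}$ affordable projects and a cohesive group of share at least
$\theta$ whose average utility is at most $\rho_L+(\nu+1)2^{-\nu}$.

\smallskip\noindent\emph{Part (b).}
Fix $\zeta>0$. For $i\ge(2\sigma-1+\zeta)\nu$, the threshold $\nu-h$ in~\eqref{eq:binomial}
exceeds the mean by at least $\zeta\nu/2$. These terms tend to $0$ uniformly as
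$\nu\to\infty$, by Chebyshev's inequality. As $\zeta$ is arbitrary,
$\limsup_\nu\rho_L\le\max\{0,2\sigma-1\}/\sigma$. Choosing $\sigma$ close to $\theta$ and then
$\nu$ large proves~(b).

\smallskip\noindent\emph{Part (c).}
Choose $\sigma<1/2$. By Hoeffding's inequality,
\[
 \rho_L\le\Pr\bigl[\Bin(\nu,\tfrac12)\ge(1-\sigma)\nu\bigr]
 \le\exp\bigl(-2(\tfrac12-\sigma)^2\nu\bigr).
\]
Take the largest $\nu\le\sqrt{\log_2m}$ for which $\sigma\nu$ is an integer. Then
$\nu=\sqrt{\log_2m}-O(1)$, and the claim follows.
\end{proof}

Part~(c) and Theorem~\ref{thm:upper}(b) determine the factor for a fixed minority as
$\exp(\Theta(\sqrt{\log m}))$. By Theorem~\ref{thm:axioms} and
Proposition~\ref{prop:cover}, part~(c) fails without decisiveness.

Lemma~\ref{lem:hide} does not mention donations, and it also applies to committees. There it
yields a group that is owed a whole seat. A \emph{fractional committee rule} of size $K$ gives
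the candidates of any approval profile with at least $K$ candidates weights in $[0,1]$ that sum
to $K$. A voter's utility is the total weight of the candidates she approves.

\begin{corollary}\label{cor:committee}
Let $K\ge11$ be odd. Consider a fractional committee rule of size $K$ under which no
candidate's weight falls when other candidates withdraw. On some profile, $n/K$ voters approve
a common candidate and have average utility less than $12/K$.
\end{corollary}

\begin{proof}
Use the system of Theorem~\ref{thm:cube} with $q=(K+1)/2$, and the profile of
Lemma~\ref{lem:hide} with $d=1$. Let $\mu_S$ be $1/K$ times the weights chosen when only the
candidates in $S$ run. For $|S|<K$, let $\mu_S(j)=1/K$ for all $j\in S$. This scheme is
$0$-regular. The lemma gives $S$ and a group of share $1/K$ with average utility at most
$3/q^2$ under $\mu_S$. As $3/q^2<1/K$, we must have $|S|\ge K$. Under the rule, the average
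utility is at most $3K/q^2<12/K$.
\end{proof}

\section{Outlook}

On approval ballots, a city that always funds something can promise donors that they will not
regret a pledge. It cannot also promise a minority any fixed fraction of its due, and we have
determined the order of the unavoidable loss. \Panel{} shows what is achievable in the worst
case; it often leaves much of the budget unspent and is not intended for practical use.

Three questions remain open. First, our lower bounds do not cover rules that may fund nothing,
and we do not know whether such a rule can achieve a polylogarithmic factor for groups of all
sizes. Second, for rules that make use of unaffordable projects, the best exponent in terms of
$|C|$ lies between the constant $\delta$ of Theorem~\ref{thm:total} and $1/3$. Third, our lower
bounds carry over to the more general model with diversity constraints, but our rules do not,
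and it would be useful to know for which quotas the same guarantees can be reached.

\end{document}
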